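# Chaos in the Hypervariance: Rescaled Highest Posterior Model Selection with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how precisely the hypervariance of a rescaled spike and slab prior must be specified before the highest posterior model is determined. Errors are normal, the prior inclusion probability is fixed and at most one half, and the hypervariance ranges over a compact interval. Under an orthogonal design, the $K$ covariates enter or leave the model at most $2K$ times in all. Now suppose that the covariates are independent standard normal, that $K/n\to\delta\in(0,1)$, and that the coefficient vector is bounded with at least one nonvanishing coordinate. We show that, with high probability and on the same data, changing the hypervariance by a constant multiple of $n^{-1/2}$ reverses a fixed fraction of all inclusion decisions. The total number of entries and exits has exact order $K^{3/2}$, the largest expected order possible for a well-conditioned design with comparable signal. When $\delta$ is small, the posterior mean is Lipschitz in the hypervariance, and its total variation is at most of order $K$.

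## 1. INTRODUCTION

Suppose that variables are to be selected in the regression

$$Y_i=\mathbf x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathbf x_i\in\mathbb R^K$, $K<n$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$. Each subset $\alpha$ of $\{1,\dots,K\}$ defines a model $M_\alpha$ of size $K_\alpha$. A common Bayesian practice is to report the model with the largest posterior probability.

Dey, Ishwaran, and Rao (2008) analyzed this practice for spike and slab priors under orthogonality. They showed that it underfits, and that the rescaling of Ishwaran and Rao (2005) mitigates the problem. After rescaling, the slab variance $\gamma$, called the hypervariance, keeps its influence in large samples and so has to be calibrated. From simulations they suggested that the orthogonal theory holds approximately for other designs. They also argued that the posterior mean is easier to calibrate than the highest posterior model.

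We ask how accurate the calibration has to be. We use the design of Breiman (1992) with independent normal covariates, which served in those simulations as the counterpart of orthogonality, and we let $K$ grow in proportion to $n$. Our findings are as follows.

1. If $\beta_0$ is bounded and has a nonvanishing coordinate, then two hypervariances a distance $Cn^{-1/2}$ apart select, with high probability, models that differ in at least $cK$ covariates. Borrowing a term from spin glass theory, we call this *chaos*.
2. In the same setting, the number of entries and exits as $\gamma$ crosses an interval is of order $K^{3/2}$. Under orthogonality it is at most $2K$. A matching upper bound holds for every well-conditioned fixed design.
3. If the eigenvalues of the design are close to one, then the posterior mean and the inclusion probabilities are Lipschitz in $\gamma$. This covers the Gaussian design when $K/n$ is small, whereas the first finding holds however small the positive limit of $K/n$ is.

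### 1.1. Earlier Work

It is well known that posterior model probabilities respond to large changes in the slab variance; see Liang et al. (2008). Our changes vanish with $n$, and the two priors can remain at bounded Kullback–Leibler distance. Breiman (1996) argued heuristically, and by simulation, that subset selection is unstable when the data are perturbed. Here the data are held fixed. Mairal and Yu (2012) constructed special data for which the lasso path has exponentially many pieces. Our lower bound concerns typical data.

Nonrigorous replica calculations indicate that $\ell_0$-penalized regression behaves like a spin glass (Sakata, 2016; Bereyhi, Müller, and Schulz-Baldes, 2016; Obuchi et al., 2018). Chaos under a deterministic change of parameters has been proved for certain spin glass models; see Chen and Panchenko (2013). That argument compares the strengths of several Gaussian interactions and does not apply to a change of prior. Other borrowed ideas are credited where they are used.

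### 1.2. Outline

Section 2 describes the hierarchy, and Section 3 gives the upper bound. Section 4 shows that the highest posterior model has a distant rival. Section 5 contains the main result. Section 6 treats the posterior mean, and Section 7 concludes. Proofs are in the appendixes.

## 2. RESCALED SPIKE AND SLAB MODELS

Let $\hat\sigma^2$ be the unbiased variance estimator from the full least squares fit, and put $Y_i^*=\sqrt n\,Y_i/\hat\sigma$. The rescaled hierarchy is

$$(Y_i^*\mid\beta)\overset{\text{ind}}{\sim}N(\mathbf x_i^\top\beta,\,n),\qquad \beta_k\overset{\text{iid}}{\sim}(1-w)\delta_0+wN(0,\gamma).\tag{2}$$

Throughout, $w\in(0,\frac12]$ is fixed, and $\gamma$ ranges over a fixed compact interval $\mathcal I\subset(0,\infty)$ of positive length.

Let $X$ be the matrix with rows $\mathbf x_i^\top/\sqrt n$ and columns $X_k$. Put $G=X^\top X$, $C_\alpha=(I+\gamma X_\alpha X_\alpha^\top)^{-1}$, and $\lambda=2\log\{(1-w)/w\}$. Apart from a term free of $\alpha$, $-2\hat\sigma^2\log\pi_\gamma(M_\alpha\mid Y^*)$ equals

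$$J_\gamma(\alpha)=Y^\top C_\alpha Y+\hat\sigma^2\{\log\det(I+\gamma G_\alpha)+\lambda K_\alpha\}.\tag{3}$$

The highest posterior model $\hat\alpha(\gamma)$ minimizes (3).

Let $d(\alpha,\alpha')$ be the number of covariates that belong to exactly one of the two models. Because (3) is analytic in $\gamma$, the path $\gamma\mapsto\hat\alpha(\gamma)$ almost surely has finitely many constant pieces on $\mathcal I$. Its *length* $\mathcal L$ is the sum of the distances $d$ between consecutive pieces. Thus $\mathcal L$ counts all entries and exits.

If $G=I$, covariate $k$ is selected exactly when

$$\frac{\gamma}{1+\gamma}\,\frac{(X_k^\top Y)^2}{\hat\sigma^2}-\log(1+\gamma)>\lambda .$$

The left side is unimodal in $\gamma$, so $\mathcal L\le2K$.

## 3. AN UPPER BOUND FOR FIXED DESIGNS

**THEOREM 1.** *Let $X$ be fixed, with the eigenvalues of $G$ in $[1/M,M]$. There is a constant $C$, depending only on $\mathcal I$, $w$, and $M$, such that for every $s\in[\sigma/2,2\sigma]$,*

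$$E(\mathcal L\mid\hat\sigma=s)\le CK\,\bigl(K+n\|\beta_0\|^2/\sigma^2\bigr)^{1/2}.$$

The bound is of order $K^{3/2}$ when $K$ is proportional to $n$ and the signal is bounded. The proof combines the smoothness of (3) in $\gamma$ with the isolation idea of Mulmuley, Vazirani, and Vazirani (1987); see also Beier and Vöcking (2006).

## 4. DISTANT RIVALS

The lower bounds use the following conditions, in which $\beta_0$ may depend on $n$ and $M$ is fixed.

- **(D1)** The $x_{i,k}$ are i.i.d. $N(0,1)$ and independent of the errors.
- **(D2)** $K/n\to\delta\in(0,1)$.
- **(D3)** $\|\beta_0\|\le M\sigma$.
- **(D4)** $\max_k|\beta_{k,0}|\ge\sigma/M$.

These conditions allow a fixed nonnull true model. They also allow a strong predictor accompanied by many weak ones.

**THEOREM 2.** *Assume (D1)–(D3). For each $p>0$ there are $c,L>0$ with the following property. For all large $n$ and each $\gamma\in\mathcal I$, with probability at least $1-p$ some model $\alpha$ satisfies*

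$$d(\alpha,\hat\alpha(\gamma))\ge cK\qquad\text{and}\qquad \pi_\gamma(M_\alpha\mid Y^*)\ge e^{-L}\,\pi_\gamma(M_{\hat\alpha(\gamma)}\mid Y^*).$$

Thus an Occam's window of bounded width (Madigan and Raftery, 1994) contains models that disagree about a positive fraction of the covariates.

The proof is by contradiction. If there were no distant rival, deleting one observation or one covariate, as in El Karoui et al. (2013), would show that $\hat\alpha$ hard-thresholds a certain statistic. The jump at the threshold would then contribute search degrees of freedom (Tibshirani, 2015) of order $n$. A first moment bound shows that no model can have both features. That bound is related to the negative entropy found by Sherrington and Kirkpatrick (1975) and to the counting of metastable states by Bray and Moore (1980).

## 5. CHAOS IN THE HYPERVARIANCE

**THEOREM 3.** *Assume (D1)–(D4). For each $p>0$ there are $c,C>0$, depending only on $p,\mathcal I,w,\delta$, and $M$, such that the following hold for all large $n$.*

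*(i) If $\gamma,\gamma'\in\mathcal I$ and $Cn^{-1/2}\le|\gamma-\gamma'|\le c$, then*

$$P\{d(\hat\alpha(\gamma),\hat\alpha(\gamma'))\ge cK\}\ge1-p.$$

*(ii) $P\{cK^{3/2}\le\mathcal L\le CK^{3/2}\}\ge1-p$.*

The lower bound in (i) does not shrink with $|\gamma-\gamma'|$. By (ii), the average covariate enters and leaves the model on the order of $\sqrt n$ times.

The scale $n^{-1/2}$ cannot be reduced. Indeed, $\int d(\hat\alpha(\gamma),\hat\alpha(\gamma+h))\,d\gamma\le h\mathcal L$, so a change $h=o(n^{-1/2})$ alters $o_P(K)$ decisions on average over $\gamma$.

Theorem 2 does not by itself give Theorem 3, because two rivals might remain nearly tied as $\gamma$ moves. Rescaling is what separates them. It shrinks a strong coefficient by a nonvanishing proportion, so the residual retains a multiple of that covariate, of length of order $\sqrt n$. Moving $\gamma$ by $n^{-1/2}$ changes this vector by an amount of order one. In the proof we find a direction in the sample space along which the scores at $\gamma$ of all models containing the strong covariate are exactly constant, while the scores of distant rivals at $\gamma'$ separate at rate $\sqrt n\,|\gamma-\gamma'|$.

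## 6. THE POSTERIOR MEAN

Let $\hat\beta^*(\gamma)$ be the posterior mean under (2), and let $p^*(\gamma)$ be the vector of posterior inclusion probabilities. Let $\mathcal L_t$ be the length of the path $\gamma\mapsto\{k:|\hat\beta_k^*(\gamma)|>t\}$.

**THEOREM 4.** *There are $\Delta_0,C>0$, depending only on $\mathcal I$ and $w$, with the following property. Suppose that the eigenvalues of $G$ lie in $[1-\Delta_0,1+\Delta_0]$, and put $H=K+\|X^\top Y\|^2/\hat\sigma^2$. For every $Y$ with $\hat\sigma>0$ and all $\gamma,\gamma'\in\mathcal I$,*

$$\|\hat\beta^*(\gamma)-\hat\beta^*(\gamma')\|+\|p^*(\gamma)-p^*(\gamma')\|\le C\sqrt H\,|\gamma-\gamma'|,\qquad \int_0^\infty\mathcal L_t\,dt\le C\sqrt{KH}.$$

Under (D1)–(D3) with $\delta$ small, the eigenvalue condition holds with probability tending to one, and $H=O_P(K)$. Thresholding the posterior mean then gives a path of length $O_P(K)$, on average over any fixed interval of cutoffs. The same is true of thresholding $p^*$, which at cutoff one half gives the median model of Barbieri and Berger (2004).

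## 7. DISCUSSION

The orthogonal theory does not describe how the highest posterior model depends on its prior, even for independent normal covariates and a small positive ratio $K/n$. Under (D1)–(D4), specifying $\gamma$ to a fixed number of decimal places does not determine the selected model to within $o(K)$ covariates. This adds to the argument of Dey et al. (2008) for the posterior mean. Their calibration difficulty arose for large $w$, whereas the one found here is present for every fixed $w\le\frac12$.

The results have limits. The constants are not explicit and may be small when $\delta$ or $w$ is small. The lower bounds use the rotation invariance of the Gaussian design, and we have not proved them for correlated or nonnormal covariates. We also do not know whether Theorem 3 holds without (D4), for example when $\beta_0=0$.

## APPENDIX A: Proofs

By scale invariance take $\sigma=1$. Put $\theta=\sqrt n\beta_0$, $z=X^\top Y$, and $\kappa=1/\gamma$, so that $Y=X\theta+\varepsilon$.

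Differences of (3) between models depend only on $(G,z,\hat\sigma)$, and $\hat\sigma$ is independent of $(X,z)$. Conditioning on $\hat\sigma=s$ therefore amounts to replacing $\hat\sigma$ by the constant $s$. Since $\hat\sigma\to1$ in probability under (D2), it suffices to prove Theorems 1–3 uniformly over constants $s\in[\frac12,2]$. The constants $c,C$ may change from line to line.

Write $J=Q+\operatorname{pen}$, where

$$Q(\alpha)=Y^\top C_\alpha Y=\min\{\|Y-Xb\|^2+\kappa\|b\|^2:\operatorname{supp}b\subset\alpha\}.$$

Let $b_\alpha$ be the minimizer, and set

$$r_\alpha=Y-Xb_\alpha=C_\alpha Y,\qquad q_\alpha=X^\top r_\alpha,\qquad v_\alpha=b_\alpha-\theta .$$

Then $q_{\alpha,k}=\kappa b_{\alpha,k}$ for $k\in\alpha$. Call $\alpha$ *$L$-optimal* if $J(\alpha)\le\min J+L$, and put $\|b\|_*^2=b^\top(G+\kappa I)b$.

When the eigenvalues of $G$ are bounded away from zero and infinity, we have

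$$\operatorname{pen}(\alpha\cup k)-\operatorname{pen}(\alpha)=s^2\{\lambda+\log(1+\gamma X_k^\top C_\alpha X_k)\}\in[c,C],\qquad k\notin\alpha,\tag{A.1}$$

$$Q(\alpha)-Q(\alpha')=\|b_\alpha-b_{\alpha'}\|_*^2=\min_{\operatorname{supp}b\subset\alpha}\|b-b_{\alpha'}\|_*^2,\qquad\alpha\subset\alpha',\tag{A.2}$$

$$|\partial_\gamma J_\gamma(\alpha)|+|\partial_\gamma^2J_\gamma(\alpha)|\le B:=C(K+\|z\|^2).\tag{A.3}$$

For (A.1), note that $X_k^\top C_\alpha X_k\ge\lambda_{\min}(G)$. For (A.3), diagonalize $G_\alpha$.

We use two standard facts. First, the singular values of an $n\times K$ standard normal matrix lie within $\sqrt n\pm(\sqrt K+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Second, under a density $e^{-U}$ with $\nabla^2U\succeq cI$, we have $\operatorname{Var}f\le c^{-1}E\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

Under (D1)–(D3), let $\mathcal G$ be the event that the eigenvalues of $G$ lie in $[c,C]$, that $\|\varepsilon\|^2\le2n$, and that the full least squares residual sum of squares is at least $cn$. Then $P(\mathcal G)\to1$. On $\mathcal G$ the vectors $b_\alpha,v_\alpha,q_\alpha,r_\alpha$ have norm at most $C\sqrt n$, and $\|r_\alpha\|\ge c\sqrt n$, for all $\alpha$.

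**LEMMA A.1.** *Suppose that the eigenvalues of $G$ lie in $[c,C]$. If $\alpha$ and $\alpha'$ are $L$-optimal, then*

$$\|b_\alpha-b_{\alpha'}\|^2\le C\{L+d(\alpha,\alpha')\},\qquad d(\alpha,\alpha')\le C\{L+\|b_\alpha-b_{\alpha'}\|^2\}.$$

**Proof.** Since $J(\alpha)\le J(\alpha\cup\alpha')+L$, (A.1) and (A.2) give $\|b_\alpha-b_{\alpha\cup\alpha'}\|_*^2\le L+C|\alpha'\setminus\alpha|$. Since $J(\alpha)\le J(\alpha\cap\alpha')+L$, they also give $c|\alpha\setminus\alpha'|\le L+C\sum_{k\in\alpha\setminus\alpha'}b_{\alpha,k}^2$. Interchange $\alpha$ and $\alpha'$ and combine the bounds. ∎

**Proof of Theorem 1.** For fixed $\gamma$ put $\psi_k=\min_{\alpha\not\ni k}J(\alpha)-\min_{\alpha\ni k}J(\alpha)$. With $z_{-k}$ fixed, $\psi_k$ is convex in $z_k$. Its derivative is $2b_{\alpha,k}$, where $\alpha$ attains the second minimum.

By (A.1) and (A.2), $\psi_k\le J(\alpha\setminus k)-J(\alpha)\le Cb_{\alpha,k}^2-c$. So for small $\eta$ the derivative is bounded away from zero wherever $|\psi_k|\le\eta$, and this set of $z_k$ has length at most $C\eta$. Given $z_{-k}$, the variable $z_k$ is normal with variance at least $1/M$. Hence

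$$P\{|\psi_k|\le\eta\}\le C\eta.\tag{A.4}$$

Divide $\mathcal I$ by points $\gamma_j$ with spacing $h$. Put $\alpha_j=\hat\alpha(\gamma_j)$, $\dot J_j=\partial_\gamma J_{\gamma_j}(\alpha_j)$, and $\ell_j=J_{\gamma_j}(\alpha_{j+1})-J_{\gamma_j}(\alpha_j)\ge0$. Because $J_{\gamma_{j+1}}(\alpha_{j+1})\le J_{\gamma_{j+1}}(\alpha_j)$, Taylor's formula and (A.3) give

$$\ell_j\le h(\dot J_j-\dot J_{j+1})+Bh^2 .$$

The first term telescopes, so $\sum_j\ell_j\le CBh$.

If $\ell_j\le\eta$, then $|\psi_k(\gamma_j)|\le\eta$ for every $k$ on which $\alpha_j$ and $\alpha_{j+1}$ disagree. Therefore

$$d(\alpha_j,\alpha_{j+1})\le\#\{k:|\psi_k(\gamma_j)|\le\eta\}+K\ell_j/\eta .$$

By (A.4), the expected sum over $j$ is at most $CK\{\eta/h+hE(B)/\eta\}$. Take $\eta=h\sqrt{EB}$, let $h\to0$, and apply Fatou's lemma. Finally, $EB\le C(K+\|\theta\|^2)$. ∎

Theorem 2 is proved in Appendix B. For Theorem 3, relabel the covariates and change a sign if necessary so that $\beta_{1,0}\ge1/M$.

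We need one identity about deleting an observation. Let a superscript minus denote a quantity computed from rows $2,\dots,n$ of $(X,Y)$, and let $\mathbf u=\mathbf x_1/\sqrt n$ be the first row of $X$. Cramer's rule gives

$$\operatorname{pen}(\alpha)-\operatorname{pen}^-(\alpha)=-s^2\log(C_\alpha)_{11}\in\bigl[0,\ s^2\log(1+\gamma\|\mathbf u\|^2)\bigr].\tag{A.5}$$

**LEMMA A.2.** *Assume (D1)–(D4). There is $c_2>0$ such that, for each fixed $L$, with probability tending to one uniformly in $\gamma$ and $s$, every $L$-optimal model has $b_{\alpha,1}\ge c_2\sqrt n$.*

**Proof.** Consider the problem without covariate 1, with response $y=X_{-1}\theta_{-1}+\sqrt a\,\varepsilon$ and $1\le a\le C$. Let $V(y)$ be its minimum score, and put $f(a)=EV(y)/n$. Since $\|\nabla_yV\|\le2\|y\|$, the function $f$ is Lipschitz. We first show that

$$f(a')-f(a)\ge c(a'-a)-C/n,\qquad a'\ge a.\tag{A.6}$$

In this problem the minimum score from rows $2,\dots,n$ is $V^-=\|y^-\|^2+\Phi(z^-)$. Here $\Phi$ depends only on $G^-$, and $\|\nabla\Phi(z)\|\le2\gamma\|z\|$. Inserting the optimal fit from those rows and using (A.5) gives $EV(y)\le EV^-+C$. In the other direction, apply $e^2\ge2e-1$ to the first residual to obtain

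$$V(y+te_1)\ge2t+2y_1-1+\|y^-\|^2+\Phi(z^-+\mathbf u).$$

Given $G^-$, the vectors $z^-$ and $z^-+\mathbf u$ are normal with the same mean and with covariances $aG^-$ and $aG^-+I/n$. When $\lambda_{\min}(G^-)\ge c$, the square roots of these matrices differ by $O(1/n)$ in operator norm. The two vectors can then be coupled within $O(n^{-1/2})$ in $L^2$. The complementary event has exponentially small probability, so $E\Phi(z^-+\mathbf u)\ge E\Phi(z^-)-C$. Hence $EV(y+te_1)-EV(y)\ge2t-C$.

Let $g\sim N(0,I/n)$ be independent of the data. By rotation invariance,

$$n\{f(a+t^2/n)-f(a)\}=EV(y+t\|g\|e_1)-EV(y)\ge1$$

for a large constant $t$. Summing these increments proves (A.6).

Now put $F(u)=V(X_{-1}\theta_{-1}+\varepsilon+u\sqrt nX_1)/n$, whose mean is $f(1+u^2)$. The expected squared gradient of $nF(u)$ in the underlying standard normal variables is $O(n)$, so $\operatorname{Var}F(u)=O(1/n)$. Also $F$ has Lipschitz constant $O_P(1)$ on compact sets. Thus $F(u)=f(1+u^2)+o_P(1)$ uniformly on compact sets.

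For any $\alpha$ and $u=\beta_{1,0}-b_{\alpha,1}/\sqrt n$, we have $J(\alpha)/n\ge F(u)+\kappa(\beta_{1,0}-u)^2$. On $\mathcal G$ we also have $\min J/n\le F(u')+\kappa(\beta_{1,0}-u')^2+C/n$ for every $u'$.

Suppose that an $L$-optimal model has $u>(1-\eta)\beta_{1,0}$, and take $u'=(1-2\eta)\beta_{1,0}$. Then (A.6) gives $c\eta\beta_{1,0}^2\le4\kappa\eta^2\beta_{1,0}^2+o_P(1)$. For a small constant $\eta$ this has probability tending to zero. ∎

**Proof of Theorem 3.**

*Step 1: Eliminating the strong covariate.* Condition on $X_1$, and rotate $\mathbb R^n$ so that $X_1=G_{11}^{1/2}e_1$. Consider the $n\times K$ matrix

$$D=(\sqrt nX_{-1},\ Y-X_{-1}\theta_{-1}).$$

Its first row is $\zeta\sim N(\mu e_K,I)$, where $\mu=G_{11}^{1/2}\theta_1$. The Gram matrix $S$ of the remaining rows is independent of $\zeta$ and is standard Wishart with $n-1$ degrees of freedom.

Let $N=(-\sqrt nI,\ \theta_{-1})$, so that $Da=Y-X_{-1}Na$ whenever $a_K=1$. Define

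$$\omega_\gamma=(1+\gamma G_{11})^{-1},\qquad W_\gamma=S+\omega_\gamma\zeta\zeta^\top,\qquad A_\gamma=W_\gamma+\kappa N^\top N.$$

Let $\alpha\ni1$. Minimizing first over the coefficient of covariate 1 gives $b_1=G_{11}^{1/2}\zeta^\top a/(G_{11}+\kappa)$ and

$$Q_\gamma(\alpha)=\min\{a^\top A_\gamma a:\ a_K=1,\ \operatorname{supp}(Na)\subset\alpha\setminus1\}.\tag{A.7}$$

Taking a Schur complement gives

$$\det(I+\gamma G_\alpha)=(1+\gamma G_{11})\det\{I+\gamma(W_\gamma)_{\alpha\setminus1}/n\}.\tag{A.8}$$

Thus, on models that contain covariate 1, $J_\gamma$ is a function of $(G_{11},W_\gamma)$. In contrast, $J_{\gamma'}$ depends on

$$W_{\gamma'}=W_\gamma+\Delta\zeta\zeta^\top,\qquad\Delta=\omega_{\gamma'}-\omega_\gamma .$$

Call the data *regular* if $G_{11}\in[\frac12,2]$, $\|\zeta\|^2\le Cn$, and the eigenvalues of $S/n$ lie in $[c,C]$. This has probability tending to one. Let $a_\alpha$ and $a'_\alpha$ be the minimizers in (A.7) at $\gamma$ and $\gamma'$. For regular data, $A_\gamma/n$ and $A_{\gamma'}/n$ have eigenvalues in $[c,C]$ and differ by at most $C|\gamma-\gamma'|$ in operator norm. Hence

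$$|\Delta|\ge c|\gamma-\gamma'|,\qquad\|a_\alpha\|\le C,\qquad\|a'_\alpha-a_\alpha\|\le C|\gamma-\gamma'|.\tag{A.9}$$

*Step 2: A direction that separates distant models.* Let $\tilde\alpha$ minimize $J_\gamma$ among models that contain covariate 1, and write $\tilde a=a_{\tilde\alpha}$. The normal equations for (A.7) give $a_\alpha^\top A_\gamma a_\alpha=a_{\{1\}}^\top A_\gamma a_\alpha$. Therefore the vector

$$\ell=n^{-1}\{A_\gamma(a_{\{1\}}-2\tilde a)+(\tilde a^\top A_\gamma\tilde a)e_K\}$$

satisfies, for every $\alpha\ni1$,

$$\ell^\top a_\alpha=R(\alpha):=n^{-1}(a_\alpha-\tilde a)^\top A_\gamma(a_\alpha-\tilde a)=n^{-1}\|b_\alpha-b_{\tilde\alpha}\|_*^2 ,\tag{A.10}$$

where the fits are computed at $\gamma$. Both $\ell$ and $R$ are functions of $(G_{11},W_\gamma)$, and $\|\ell\|\le C$ for regular data.

*Step 3: Reduction.* By Theorem 2 at $\gamma'$, there are $c_0$ and $L$ such that, with probability at least $1-p/4$, some model $\alpha_2$ is $L$-optimal at $\gamma'$ and has $d(\alpha_2,\hat\alpha(\gamma'))\ge c_0K$.

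Put $\alpha_1=\hat\alpha(\gamma')$. By Lemma A.2, outside an event of vanishing probability, $\hat\alpha(\gamma)=\tilde\alpha$, both $\alpha_1$ and $\alpha_2$ contain covariate 1, and $\zeta^\top a'_{\alpha_2}\ge c_3\sqrt n$ for a constant $c_3>0$.

Suppose that $|\gamma-\gamma'|\le\eta$ and $d(\alpha_1,\tilde\alpha)\le\eta K$. By (A.3), on $\mathcal G$ both $\alpha_1$ and $\alpha_2$ are $(L+C\eta n)$-optimal at $\gamma$. For small $\eta$ and large $n$, Lemma A.1 then gives the first two of the inequalities

$$R(\alpha_1)\le C\eta,\qquad R(\alpha_2)\ge c_1,\qquad\zeta^\top a'_{\alpha_2}\ge c_3\sqrt n,\tag{A.11}$$

where $c_1>0$ does not depend on $\eta$.

Let $\mathcal B$ be the event that the data are regular and that (A.11) holds for some pair of models that are $L$-optimal at $\gamma'$ among those containing covariate 1. We have shown that

$$P\{d(\hat\alpha(\gamma),\hat\alpha(\gamma'))\le\eta K\}\le P(\mathcal B)+p/4+o(1).\tag{A.12}$$

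*Step 4: The probability of $\mathcal B$.* Condition on $(G_{11},W_\gamma)$. We may assume that $G_{11}\in[\frac12,2]$ and $\ell\neq0$, since otherwise $\mathcal B$ cannot occur. From the Wishart density, $\zeta$ has conditional density proportional to $e^{-U}$, where

$$U(\zeta)=\tfrac12(1-\omega_\gamma)\|\zeta\|^2-\mu\zeta_K-\tfrac12(n-K-2)\log(1-\omega_\gamma\zeta^\top W_\gamma^{-1}\zeta).$$

Its support is the ellipsoid on which the logarithm is defined, and $\nabla^2U\succeq cI$ there. At regular points we also have $\nabla^2U\preceq CI$, because $W_\gamma\succeq S$ and

$$(1-\omega_\gamma\zeta^\top W_\gamma^{-1}\zeta)^{-1}=1+\omega_\gamma\zeta^\top S^{-1}\zeta\le C.$$

Condition further on the component of $\zeta$ orthogonal to $\ell$. Write $\zeta=\zeta_0+t\operatorname{sign}(\Delta)\ell/\|\ell\|$, with $t=0$ at the conditional mode. Integration by parts gives $1=E(t\,\partial_tU)\ge cEt^2$. Choose a constant $T\ge1$ such that $P\{|t|>T\}\le p/4$.

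Suppose that $\mathcal B$ occurs at some $|t|\le T$. As $t$ ranges over $[-T,T]$, the vector $\zeta$ moves by $O(1)$ and the matrix $S=W_\gamma-\omega_\gamma\zeta\zeta^\top$ moves by $O(\sqrt n)$. So the whole segment is regular, with slightly larger constants, and the density of $t$ is at most $C$. Moreover each $a'_\alpha$ moves by $O(n^{-1/2})$, so each $\zeta^\top a'_\alpha$ moves by $O(1)$.

By (A.7), (A.8), and the envelope theorem, on this segment

$$\frac{d}{dt}J_{\gamma'}(\alpha)=\frac{2|\Delta|}{\|\ell\|}\bigl\{(\zeta^\top a'_\alpha)(\ell^\top a'_\alpha)+O(1)\bigr\}.$$

By (A.9) and (A.10), $\ell^\top a'_\alpha=R(\alpha)+O(\eta)$, and $R(\alpha)$ does not depend on $t$.

Let $\mathcal B$ occur at two points $t_1<t_2$ of the segment. Take $\alpha_1$ from the pair at $t_1$ and $\alpha_2$ from the pair at $t_2$. The difference $J_{\gamma'}(\alpha_2)-J_{\gamma'}(\alpha_1)$ is at least $-L$ at $t_1$ and at most $L$ at $t_2$. By (A.11), once $\eta$ is fixed small enough, its derivative is at least

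$$\frac{2|\Delta|}{\|\ell\|}\bigl\{\tfrac12c_3\sqrt n\,(c_1-C\eta)-C\eta\sqrt n-C\bigr\}\ge c\sqrt n\,|\gamma-\gamma'| .$$

Hence $t_2-t_1\le CL/(\sqrt n|\gamma-\gamma'|)$, and

$$P(\mathcal B)\le\frac p4+\frac{CL}{\sqrt n\,|\gamma-\gamma'|}.$$

Together with (A.12), this proves (i).

*Step 5: The length.* Place a grid of spacing $Cn^{-1/2}$ on $\mathcal I$, and apply (i) with $p/4$ to each pair of neighboring points. By Markov's inequality, with probability at least $1-p/2$, at least half of these pairs select models at distance $cK$ or more. Then $\mathcal L\ge cK\sqrt n$. The upper bound follows from Theorem 1, applied conditionally on $X$, and Markov's inequality. ∎

**Proof of Theorem 4.** We use the decomposition of Bauerschmidt and Bodineau (2019). In this proof $z=X^\top Y/\hat\sigma$, and moments are taken under the posterior. Take $\Delta_0\le\frac12$ and write $G=(1+\Delta_0)I-B$, so that $0\preceq B\preceq2\Delta_0I$.

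Introduce $(\psi\mid\beta)\sim N(B^{1/2}\beta,I)$, and put $h=z+B^{1/2}\psi$ and $m=1+\Delta_0+\kappa$. Given $\psi$, the $\beta_k$ are independent. Each is either zero or $N(h_k/m,1/m)$, and the odds of the latter are

$$\frac{w}{1-w}\,(\gamma m)^{-1/2}\exp\{h_k^2/(2m)\}.$$

It follows that $\operatorname{Var}(\beta_k\mid\psi)\le\chi$ and $\operatorname{Var}(\beta_k^2\mid\psi)\le C(1+h_k^2)$, where $\chi$ and $C$ depend only on $\mathcal I$ and $w$.

Choose $\Delta_0\le1/(4\chi)$. The negative log density of $\psi$ then has Hessian at least $I-\chi B\succeq I/2$. Let $F=\sum_kf_k(\beta_k)$. The derivative of $E(f_k\mid\psi)$ in $h_k$ is $\operatorname{Cov}(f_k,\beta_k\mid\psi)$, whose square is at most $\chi\operatorname{Var}(f_k\mid\psi)$. The Brascamp–Lieb inequality therefore gives

$$\operatorname{Var}F\le(1+4\chi\Delta_0)\sum_kE\operatorname{Var}(f_k\mid\psi)\le2\sum_kE\operatorname{Var}(f_k\mid\psi).$$

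In particular, for any unit vector $a$, the variances of $a^\top\beta$ and $\sum_ka_k1\{\beta_k\ne0\}$ are bounded.

The derivative in $\gamma$ of a posterior expectation is a covariance with

$$F=\sum_k1\{\beta_k\neq0\}(\beta_k^2-\gamma)/(2\gamma^2).$$

Its variance is at most $C(K+E\|h\|^2)\le CH$, because $E\|\beta\|^2\le\gamma^2\|z\|^2+\gamma K$. The Cauchy–Schwarz inequality proves the first claim. For the second, $\int_0^\infty\mathcal L_t\,dt$ is the sum of the total variations of the functions $|\hat\beta_k^*|$. This is at most $\sqrt K\int_{\mathcal I}\|\partial_\gamma\hat\beta^*\|\,d\gamma$. ∎

## APPENDIX B: Existence of a Distant Rival

We keep the notation of Appendix A and assume (D1)–(D3). Put

$$\rho_\alpha^2=\|r_\alpha\|^2/n,\qquad\nu_\alpha^2=1+\|v_\alpha\|^2/n .$$

These are the training error and the prediction error of the fit.

**LEMMA B.1.** *Let $\varepsilon,Z$ be independent $N(0,I_n)$ vectors, and let $|\phi|<\pi/2$. Put $\tilde\varepsilon=\varepsilon\cos\phi+Z\sin\phi$ and $\tilde Z=Z\cos\phi-\varepsilon\sin\phi$. For square integrable $f,\tilde f:\mathbb R^n\to\mathbb R^n$,*

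$$E\{Z^\top f(\varepsilon)-\tilde Z^\top\tilde f(\tilde\varepsilon)\}^2\le36E\|f(\varepsilon)-\tilde f(\tilde\varepsilon)\|^2+2\phi^2E\|f(\varepsilon)\|^2 .$$

**Proof.** Let $f_j$ be the Hermite component of $f$ of degree $j$, and let $|\cdot|$ denote the $L^2$ norm. The first expectation on the right equals

$$\Lambda=\sum_j\bigl\{\cos^j\!\phi\,|f_j-\tilde f_j|^2+(1-\cos^j\!\phi)(|f_j|^2+|\tilde f_j|^2)\bigr\}.$$

Hence $|f-\tilde f|^2\le2\Lambda$. Since $\cos\phi\le e^{-\phi^2/2}$, we also have $\sum_j\min(1,j\phi^2)|f_j|^2\le4\Lambda$.

The variable $Z^\top f_j(\varepsilon)$ lies in the Hermite space of degree $j+1$ in $(\varepsilon,Z)$, which the rotation preserves. Its derivative under the rotation is

$$(Z^\top\nabla f_j\,Z-\operatorname{div}f_j)+(\operatorname{div}f_j-\varepsilon^\top f_j).$$

These two terms are orthogonal. The first has second moment at most $2E\|\nabla f_j\|_F^2=2j|f_j|^2$. By the second-order Stein formula (Bellec and Zhang, 2021), the second has second moment $|f_j|^2+E\operatorname{tr}\{(\nabla f_j)^2\}\le(1+j)|f_j|^2$. Therefore

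$$E\{Z^\top f(\varepsilon)-\tilde Z^\top f(\tilde\varepsilon)\}^2\le\sum_j\min\{4,(3j+1)\phi^2\}|f_j|^2\le16\Lambda+\phi^2|f|^2 .$$

Combine this with $E\{\tilde Z^\top(f-\tilde f)(\tilde\varepsilon)\}^2=|f-\tilde f|^2\le2\Lambda$. ∎

**LEMMA B.2.** *Fix $d_0>0$ and a sequence $\eta_n\to0$. For $\xi_0\in[c,C]$ and $\tau_0>0$, let $\mathcal A_\alpha$ be the event that $\mathcal G$ holds and*

$$|\rho_\alpha/\nu_\alpha-\xi_0|<\eta_n,\qquad d\bigl(\alpha,\{k:|q_{\alpha,k}+\xi_0b_{\alpha,k}|>\tau_0\}\bigr)<\eta_nn.\tag{B.1}$$

*The sum of $P(\mathcal A_\alpha)$ over all $\alpha$ such that*

$$1-\xi_0-\frac{K_\alpha}{n}\,\frac{\xi_0}{\xi_0+\kappa}\ge d_0\tag{B.2}$$

*is at most $\exp\{-nd_0^2/2+o(n)\}$, uniformly in $\xi_0$, $\tau_0$, and $\gamma$.*

**Proof.** Fix $\alpha$. For $b$ supported on $\alpha$, put $v=b-\theta$, $r=\varepsilon-Xv$, and $q=X^\top r$, and define $\rho,\nu$ from these vectors. Let $\mathcal S$ be the set of triples $(b,r,q)$ that satisfy (B.1) together with $c<\rho<C$ and $\|q\|^2<Cn$. On $\mathcal A_\alpha$, the triple $(b_\alpha,r_\alpha,q_\alpha)$ is almost surely interior to $\mathcal S$.

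Let $F=(q_k-\kappa b_k)_{k\in\alpha}$. As a function of $b$, it vanishes at $b_\alpha$ and has derivative $-(G_\alpha+\kappa I)$. Let $\iota_h$ be the uniform density on the ball of radius $h$ in $\mathbb R^\alpha$. Fatou's lemma gives

$$P(\mathcal A_\alpha)\le\liminf_{h\to0}\int E\{1_{\mathcal S}(b,r,q)\,\iota_h(F)\det(G_\alpha+\kappa I)\}\,db .$$

For fixed $b$, change variables from $(X,\varepsilon)$ to $(X,r)$. The Jacobian is one, and the density of $\varepsilon$ becomes $(2\pi)^{-n/2}\exp(-\|r+Xv\|^2/2)$.

For fixed $r$, under the Gaussian law of $X$, the vector $q$ has the $N(0,\rho^2I)$ density, which we denote by $\varphi_\rho$. It is independent of $X^\perp$, the part of $X$ orthogonal to $r$, which we regard as an $(n-1)\times K$ matrix. With $m=\rho^2+q^\top v/n$,

$$\|r+Xv\|^2=nm^2/\rho^2+\|X^\perp v\|^2 .$$

The factor $\exp(-\|X^\perp v\|^2/2)$ has mean $\nu^{-(n-1)}$. Weighting by it leaves the rows of $X^\perp$ i.i.d. centered normal, with covariance at most $I/n$. A principal minor of order $j$ of their Gram matrix then has mean at most

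$$\frac{n!}{(n-j)!\,n^j}\le e\sqrt n\;\xi^j e^{n(\xi-1-\log\xi)}\qquad\text{for every }\xi>0 .$$

Here we used $(n\xi)^{n-j}/(n-j)!\le e^{n\xi}$ and Stirling's formula.

The matrix $G$ exceeds this Gram matrix by $qq^\top/\|r\|^2$. On $\mathcal S$, that term multiplies the determinant by at most $1+\gamma\|q\|^2/\|r\|^2\le C$. Expanding in principal minors, the weighted mean of $\det(G_\alpha+\kappa I)$ is therefore at most $C\sqrt n\,e^{\Psi(\xi)}$, where

$$\Psi(\xi)=n(\xi-1-\log\xi)+K_\alpha\log(\xi+\kappa).$$

Put $u=q+\xi_0v$. Expanding the square gives

$$\frac{\|q\|^2+nm^2}{\rho^2}=\frac{\|u\|^2+n(m-\xi_0)^2}{\rho^2}+2n\xi_0-\frac{n\xi_0^2\nu^2}{\rho^2}.$$

On $\mathcal S$ it follows that

$$\varphi_\rho(q)\,e^{-nm^2/(2\rho^2)}\le\varphi_\rho(u)\,e^{-n\xi_0+n/2+o(n)}.$$

In polar coordinates, $(2\pi)^{-n/2}dr$ contributes at most $\sqrt n\,e^{n/2}\rho^{n-1}d\rho$. On $\mathcal S$ we have $(\rho/\nu)^{n-1}=\xi_0^ne^{o(n)}$. The map $(b,q)\mapsto(u,F)$ has Jacobian $(\xi_0+\kappa)^{K_\alpha}$, and $\iota_h$ integrates to one. Collecting these factors,

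$$P(\mathcal A_\alpha)\le e^{\Psi(\xi)-\Psi(\xi_0)+o(n)}\int_c^C\!\!\int_{\mathcal U_\alpha}\varphi_\rho(u)\,du\,d\rho ,$$

where $\mathcal U_\alpha$ is the set of $u$ with $d(\alpha,\{k:|u_k+\xi_0\theta_k|>\tau_0\})<\eta_nn$.

By (B.2), $\Psi'(\xi_0)\le-nd_0/\xi_0$. Also $\Psi''\le n/\xi_0^2$ to the right of $\xi_0$. The choice $\xi=(1+d_0)\xi_0$ thus gives $\Psi(\xi)-\Psi(\xi_0)\le-nd_0^2/2$. Each $u$ lies in at most $e^{o(n)}$ of the sets $\mathcal U_\alpha$, so summing over $\alpha$ completes the proof. ∎

**Proof of Theorem 2.** For an integer $m$, define the gap

$$\Gamma=\min_{d(\alpha,\alpha')>m}\max\{J(\alpha),J(\alpha')\}-\min J .$$

If the theorem fails, there is a sequence of sample sizes, parameters, and integers $m=o(n)$ along which $\Gamma$ converges in law on $[0,\infty]$ with an atom at infinity. Choose $L_n\to\infty$ slowly enough that the event $\mathcal E=\{\Gamma>L_n\}$ has probability bounded away from zero and

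$$P\{|\Gamma-L_n|\le T\}\to0\quad\text{for every fixed }T.\tag{B.3}$$

By (B.3), replacing $\Gamma$ by $\Gamma+O_P(1)$ changes $\mathcal E$ only by an event of vanishing probability. On $\mathcal E$, with probability tending to one, an $O_P(1)$-optimal model is within distance $m$ of $\hat\alpha$. By Lemma A.1, its fit is then within $o_P(\sqrt n)$ of $b_{\hat\alpha}$.

We drop the subscript $\hat\alpha$ from $b,r,q,v,\rho,\nu$, and we put

$$\xi=\varepsilon^\top r/n,\qquad\bar c=\operatorname{tr}C_{\hat\alpha}/n\in[1-K/n,\,1].$$

*Step 1: Perturbing the response.* Let $g\sim N(0,I/n)$ be independent of the data. Let $J^t$ be the score for the response $Y+tg$, with minimum $V(t)$ and optimal residual $r^t$. We claim that the following hold on $\mathcal E$.

(a) $V(t)=V(0)+2tg^\top r+t^2\xi+o_P(1)$, uniformly for bounded $t$.

(b) If $t=O_P(1)$ and $J^t(\alpha)\le V(t)+O_P(1)$, where $t$ and $\alpha$ may be random, then $\alpha$ is $O_P(1)$-optimal for $J$, and $g^\top C_\alpha g=\bar c+o_P(1)$.

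Fix $t$, and use the notation of Lemma B.1 with $Z=\sqrt ng$ and $\tan\phi=t/\sqrt n$. Then $\varepsilon+tg=\tilde\varepsilon/\cos\phi$, and $\tilde Z=\sqrt n\cos\phi\,(g-t\varepsilon/n)$ is independent of $(X,\tilde\varepsilon)$. For every $\alpha$,

$$J^t(\alpha)-J(\alpha)=2tg^\top C_\alpha Y+t^2g^\top C_\alpha g=2tg^\top C_\alpha(Y+tg)-t^2g^\top C_\alpha g .$$

The first form is $O_P(1)$ when $\alpha$ is a function of $(X,\varepsilon)$. The second is $O_P(1)$ when $\alpha$ is a function of $(X,\tilde\varepsilon)$, as is seen by writing $g$ in terms of $\tilde Z$ and $\varepsilon$. Hence the gap of $J^t$ is $\Gamma^t=\Gamma+O_P(1)$, and the minimizer of $J^t$ is $O_P(1)$-optimal for $J$.

It follows that $f=1_{\mathcal E}\,r$ and $\tilde f=1\{\Gamma^t>L_n\}\,r^t$ differ by $o_P(\sqrt n)$. A residual is no longer than its response, so uniform integrability gives $E\|f-\tilde f\|^2=o(n)$. Lemma B.1, applied conditionally on $X$, now yields

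$$1_{\mathcal E}\,(g^\top r^t-g^\top r-t\xi)\to0\quad\text{in probability}.$$

The left side is bounded in $L^2$, uniformly for bounded $t$, so its absolute integral over a bounded interval tends to zero in mean. Since $V'(t)=2g^\top r^t$ almost everywhere, (a) follows.

For (b), the inequalities $J^{t\pm1}(\alpha)\ge V(t\pm1)=V(t)+O_P(1)$ force $g^\top C_\alpha(Y+tg)=O_P(1)$. So $\alpha$ is $O_P(1)$-optimal for $J$ and lies within distance $m$ of $\hat\alpha$. There are $e^{o(n)}$ models within that distance. For each of them, $C_\alpha-C_{\hat\alpha}$ has rank at most $m$ and norm at most one. Given the data, $|g^\top(C_\alpha-C_{\hat\alpha})g|$ is therefore stochastically bounded by $\chi_m^2/n$. A union bound, together with $g^\top C_{\hat\alpha}g=\bar c+o_P(1)$, proves (b).

By rotation invariance and $\|g\|\to1$, claims (a) and (b) also hold with $e_1$ in place of $g$. They hold for any sequence of problems that satisfies (D1)–(D3) and (B.3).

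*Step 2: Deleting an observation.* We show that

$$\xi=\rho/\nu+o_P(1)\quad\text{on }\mathcal E.\tag{B.4}$$

By (A.5), $J^-(\alpha)\le J(\alpha)$ for all $\alpha$. If $\alpha$ is chosen using rows $2,\dots,n$, its error in predicting $Y_1$ is $O_P(1)$, so $J(\alpha)\le J^-(\alpha)+O_P(1)$. Hence $\Gamma^-=\Gamma+O_P(1)$.

Let $\alpha^-$ minimize $J^-$, with fit $b^-$, and put $e=Y_1-\mathbf u^\top b^-$. Given rows $2,\dots,n$, the variable $e$ is $N(0,(\nu^-)^2)$. Use Step 1 with the direction $e_1$. For every $\alpha$ and $t$,

$$J^t(\alpha)+s^2\log(C_\alpha)_{11}\ \ge\ J^-(\alpha)\ \ge\ J^-(\alpha^-)\ =\ J^{-e}(\alpha^-)+s^2\log(C_{\alpha^-})_{11}.$$

Thus (b) applies to the pair $(-e,\alpha^-)$. It also applies to the minimizer of $J^t$, so the logarithms agree up to $o_P(1)$. Hence $V(-e)\le V(t)+o_P(1)$ on $\mathcal E$ for any $t=O_P(1)$. Take $t=-e\pm\eta$, with $\eta>0$ arbitrary, and use (a). This gives

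$$\xi\ge-o_P(1),\qquad r_1=\xi e+o_P(1)\qquad\text{on }\mathcal E.\tag{B.5}$$

The vector $b^-$ is the fit of $\alpha^-$ to the response $Y-e\,e_1$, so $\|b^--b\|=o_P(\sqrt n)$ on $\mathcal E$. Consequently $1_{\mathcal E}$ and $1_{\mathcal E}(\xi,\rho,\nu)$ agree up to $o_P(1)$ with their analogues from rows $2,\dots,n$.

Put $\psi=1_{\mathcal E}\{\exp(-\rho^2/2)-\exp(-\xi^2\nu^2/2)\}$. By (B.5),

$$E(\psi\cos r_1)=E\{\psi\exp(-\xi^2\nu^2/2)\}+o(1).$$

On the other hand, $\psi$ is a function of the Gram matrix of $(X,\varepsilon)$. Given that matrix, $r$ is uniform on the sphere of radius $\rho\sqrt n$. So

$$E(\psi\cos r_1)=E\{\psi\exp(-\rho^2/2)\}+o(1).$$

Subtraction gives $E\psi^2\to0$. Together with the sign information in (B.5), this proves (B.4).

From now on write $\xi$ for $\rho/\nu$, which lies in $[c,C]$ on $\mathcal G$. Define

$$\Lambda=s^2\{\lambda+\log(1+\gamma\bar c)\},\qquad\tau^2=\Lambda(\xi+\kappa).$$

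Then $\tau\in[c,C]$ on $\mathcal G$.

*Step 3: Deleting a covariate.* Let $k$ be uniform on $\{1,\dots,K\}$ and independent of the data, so that $\theta_k=O_P(1)$. A superscript $\circ$ refers to the problem with design $X_{-k}$ and response $Y-\theta_kX_k$.

If $\alpha$ does not depend on $k$, then

$$J^\circ(\alpha\setminus k)\le J(\alpha)+2v_{\alpha,k}q_{\alpha,k}+v_{\alpha,k}^2\|X_k\|^2=J(\alpha)+O_P(1).$$

Conversely, giving covariate $k$ the coefficient $\theta_k$ shows that $J(\alpha\cup k)\le J^\circ(\alpha)+\kappa\theta_k^2+C$ on $\mathcal G$, for all $\alpha\not\ni k$. Deleting $k$ from a pair of models that attains $\Gamma$ leaves their distance above $m$, except with probability at most $(m+1)/K$. Therefore $\Gamma^\circ=\Gamma+O_P(1)$.

The same inequalities show that $\hat\alpha^\circ\cup k$ is $O_P(1)$-optimal for $J$, and that its fit is within $O_P(1)$ of $(b^\circ,\theta_k)$. So, on $\mathcal E$, the quantities $\xi,\rho,\bar c,\tau$, and $\varepsilon^\top r/n$ agree up to $o_P(1)$ with their analogues in the reduced problem. Those analogues do not involve $X_k$.

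Apply Step 1 to the reduced problem with $g=X_k$. For $\alpha\not\ni k$,

$$J(\alpha)=J^{\circ,\theta_k}(\alpha),\qquad J(\alpha\cup k)=\min_\beta\{J^{\circ,\theta_k-\beta}(\alpha)+\kappa\beta^2\}+s^2\{\lambda+\log(1+\gamma g^\top C_\alpha g)\}.$$

The last term is $O_P(1)$ uniformly in $\alpha$. By (b), it equals $\Lambda+o_P(1)$ at the best $\alpha$ for any $\beta=O_P(1)$.

Put $h=X_k^\top r^\circ+\xi^\circ\theta_k$. By (a), the best score with covariate $k$ included at coefficient $\beta=O_P(1)$, minus the best score with it excluded, is

$$\Lambda+(\xi+\kappa)\beta^2-2h\beta+o_P(1).$$

Because $b_k=O_P(1)$, we can apply this at both $\beta=b_k$ and $\beta=h/(\xi+\kappa)$. On $\mathcal E$ there are two cases.

- If $k\in\hat\alpha$, then $|h|\ge\tau-o_P(1)$ and $b_k=h/(\xi+\kappa)+o_P(1)$. Also $q_k=\kappa b_k$.
- If $k\notin\hat\alpha$, then $|h|\le\tau+o_P(1)$. Also $q_k=h+o_P(1)$. To see this, compare (a) with the inequality $V^\circ(\theta_k+\eta)\le V^\circ(\theta_k)+2\eta q_k+\eta^2\|X_k\|^2$ for small $\eta$ of either sign.

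Given $(k,X_{-k},\varepsilon)$, the variable $h$ is $N(\xi^\circ\theta_k,(\rho^\circ)^2)$. So $|h|$ falls within $o_P(1)$ of $\tau$ only with vanishing probability. On $\mathcal E$, outside an event of vanishing probability, we conclude that

$$q_k+\xi b_k=h+o_P(1),\qquad k\in\hat\alpha\iff|h|>\tau,\qquad b_k=\frac{h\,1\{|h|>\tau\}}{\xi+\kappa}+o_P(1).\tag{B.6}$$

Round $\xi$ and $\tau$ to multiples $\xi_0$ and $\tau_0$ of $1/n$. By (B.6) and Markov's inequality, there is a sequence $\eta_n\to0$ such that $\hat\alpha$ satisfies (B.1) on $\mathcal E$, outside an event of vanishing probability.

*Step 4: The contradiction.* We have $\varepsilon^\top Xv=\|\varepsilon\|^2-\varepsilon^\top r$. So, on $\mathcal E$,

$$\mathcal D:=1-\xi-\frac{K_{\hat\alpha}}n\frac{\xi}{\xi+\kappa}=\frac1n\sum_{j=1}^K\Bigl\{(X_j^\top\varepsilon)v_j-\frac{\xi\,1\{j\in\hat\alpha\}}{\xi+\kappa}\Bigr\}+o_P(1).$$

Both $\mathcal D$ and the normalized sum are bounded on $\mathcal G$.

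Multiply by $1_{\mathcal E\cap\mathcal G}$, take expectations, and represent the sum by the random index $k$. The variable $1_{\mathcal G}(X_k^\top\varepsilon)v_k$ is bounded in $L^{3/2}$ by Hölder's inequality, and so is its approximation from (B.6). We may therefore substitute (B.6), and replace $\mathcal E,\mathcal G,\xi,\tau$ by their reduced analogues.

Given $(k,X_{-k},\varepsilon)$, the variables $X_k^\top\varepsilon$ and $h$ are jointly normal. The first has mean zero, and their covariance is $\varepsilon^\top r^\circ/n$, which is $\xi+o_P(1)$ on $\mathcal E$. Let $f_h$ be the conditional density of $h$. Gaussian integration by parts gives, conditionally,

$$E\bigl[(X_k^\top\varepsilon)\,h\,1\{|h|>\tau^\circ\}\bigr]=\frac{\varepsilon^\top r^\circ}{n}\bigl[P\{|h|>\tau^\circ\}+\tau^\circ\{f_h(\tau^\circ)+f_h(-\tau^\circ)\}\bigr].$$

The probability cancels the indicator in the sum, and only the jump terms remain:

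$$E(\mathcal D1_{\mathcal E\cap\mathcal G})=\delta\,E\Bigl[1_{\mathcal E\cap\mathcal G}\,\frac{\xi\tau}{\xi+\kappa}\{f_h(\tau)+f_h(-\tau)\}\Bigr]+o(1).$$

By (D3), at least half of the $|\theta_j|$ are bounded by a constant. The right side is therefore at least $cP(\mathcal E)-o(1)$.

Since $\mathcal D$ is bounded on $\mathcal G$, there is $d_0>0$ such that $\mathcal E\cap\mathcal G\cap\{\mathcal D\ge2d_0\}$ has probability bounded away from zero. Thus, with probability bounded away from zero, $\mathcal G$ holds and $\hat\alpha$ satisfies both (B.1) and (B.2) for one of $O(n^2)$ deterministic pairs $(\xi_0,\tau_0)$. By Lemma B.2, this probability is exponentially small. The contradiction proves the theorem. ∎
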